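# SPURIOUS NETWORKS FROM THE SCAD PENALTY UNDER A COMMON FACTOR

Claude

*Autonomous unpublished manuscript*

The SCAD penalty is used in Gaussian graphical models to obtain sparse networks with little bias. We ask which network maximizes the SCAD penalized likelihood when all the dependence comes from one common factor, so that there is no sparse network to find. We solve this nonconvex problem to first order and find a phase transition at the correlation $1-(a+1)^{-1/2}$, which is $0.539$ for the usual $a=3.7$. Below it, the maximizer behaves like the LASSO. Above it, every global maximizer replaces the true partial correlations, which are of order $1/p$, by order $p/\lambda$ edges, nearly all with the same partial correlation $\sqrt{a+1}\,\lambda$. These edges form no small clusters, and the entropy loss is of larger order than that of the LASSO. The local linear approximation misses this solution from both of its usual starting values. The proofs rest on a new determinant inequality.

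**1. Introduction.** A network among $p$ variables is commonly read off the zeros of an estimated precision matrix. Fan, Feng and Wu (2009) proposed to obtain the estimate with the SCAD penalty [Fan and Li (2001)], which leaves large entries unshrunk, and to compute it by the local linear approximation (LLA) of Zou and Li (2008). In their breast cancer study the SCAD network was much sparser than the LASSO network. It also showed small clusters, which they left for future study. The genes had been selected for their association with a single clinical outcome, and variables chosen in this way may well share a common factor. It is natural to ask how much of such a picture the penalty would produce from the factor alone.

Let $\mathbf X$ be Gaussian with unit variances and correlations $\beta_i\beta_j$. Its true graph is complete [Waldorp and Marsman (2020)], with partial correlations of order $1/p$. Suppose for a moment that the loadings $\beta_i$ are equal and the covariance matrix is known. The LASSO criterion is strictly concave and invariant under permutations, so it returns the complete graph or the empty one. The same is true of the adaptive LASSO with an invariant initial value. The SCAD criterion is not concave, and its maximizer may break the symmetry.

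Existing theory does not say what happens. Lam and Fan (2009) obtained rates for a local optimizer. Fan, Xue and Zou (2014) and Sun et al. (2018) showed that reweighted $L_1$ steps attain the oracle estimator or its rate. Loh and Wainwright (2017) proved support recovery under a spectral constraint, and Zhang and Zhang (2012) related local and global solutions in regression. These results assume a sparse target. For latent variables, Chandrasekaran, Parrilo and Willsky (2012) changed the estimator, while Heinävaara et al. (2016) documented failures of $L_1$ methods. Ying, Cardoso and Palomar (2020) showed that under a Laplacian constraint the $L_1$ penalty fails to produce sparsity, and proposed nonconvex penalties instead. We know of no description of the global SCAD maximizer in a dense graphical model.

We give one for the one-factor model, allowing unequal loadings and, under a spectral constraint, $p\gg n$. A strong factor does make the maximizer sparse, but does not make it form small clusters. The sparsity is costly. The entropy loss is of order $\lambda p$, against $o(\lambda p)$ for the LASSO and for any fixed number of LLA steps. Thus maximizing the SCAD criterion exactly gives a worse estimate than maximizing it by the usual algorithm.

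The main task is a lower bound valid for all positive definite matrices, whatever their supports and signs. The closest result known to us is due to Csikvári and Szegedy (2023), and it suggested ours. They proved that for every graph with $e$ edges and every $x\in[0,1)$, some correlation matrix equals $x$ on the edges and has determinant at least $(1-x^2)^e$. We give up a factor close to one in the exponent, but allow unequal loadings and edge values, and control the nonedges too. This is needed because SCAD charges little for small entries. One step of our proof is the nonnegative regression used by Slawski and Hein (2015). The matching construction samples edges at random, as in spectral sparsification [Spielman and Srivastava (2011)].

Section 2 defines the estimators and the model. Section 3 works through two examples, and Section 4 states the theorems. Proofs are in the Appendix.

**2. Methods.** Let $\hat\Sigma$ be the sample covariance matrix of $n$ independent Gaussian observations with covariance $\Sigma_0=\Omega_0^{-1}$. Everything below also holds in the population problem $\hat\Sigma=\Sigma_0$.

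2.1. *Penalized likelihood estimation.* Fix $a>2$ and put
$$\alpha=\sqrt{a+1},\qquad \rho_*=1-1/\alpha .$$
The SCAD penalty is
$$P(u)=\begin{cases}\lambda u,&0\le u\le\lambda,\\ \lambda u-(u-\lambda)^2/\{2(a-1)\},&\lambda<u\le a\lambda,\\ \alpha^2\lambda^2/2,&u>a\lambda.\end{cases}$$
We write $\hat\Omega$ for any global maximizer of
$$Q(\Omega)=\log\det\Omega-\operatorname{tr}(\hat\Sigma\Omega)-\sum_{i,j}P(|\omega_{ij}|)\tag{2.1}$$
over $\mathcal S=\{\Omega:0\prec\Omega\preceq\kappa I\}$. The case $\kappa=\infty$ is problem (2.4) of Fan, Feng and Wu (2009). When $\hat\Sigma$ is singular that problem is unbounded, and we take $\kappa$ finite, following Loh and Wainwright (2017).

Accuracy is measured by the entropy loss
$$\operatorname{loss}(\Omega)=\operatorname{tr}(\Sigma_0\Omega)-\log\det(\Sigma_0\Omega)-p.$$
The edge set $\mathcal E(\Omega)$ consists of the pairs $\{i,j\}$, $i\ne j$, with $|\omega_{ij}|>\lambda$. These are the entries that SCAD treats differently from the LASSO.

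2.2. *The LLA algorithm.* Given $\Omega^{(k-1)}$, the iterate $\Omega^{(k)}$ maximizes over $\mathcal S$ the function
$$\log\det\Omega-\operatorname{tr}(\hat\Sigma\Omega)-\sum_{i,j}P'(|\omega^{(k-1)}_{ij}|)\,|\omega_{ij}|,$$
where $P'(0)=\lambda$. We allow both starting values of Fan, Feng and Wu (2009). One is $\Omega^{(0)}=0$, for which $\Omega^{(1)}$ is the LASSO estimate. The other, used only when $\kappa=\infty$, is $\Omega^{(0)}=\hat\Sigma^{-1}$.

2.3. *The model and the tuning parameter.* Let
$$\Sigma_0=\Psi+\beta\beta^T,\qquad \Psi=\operatorname{diag}(\psi_i),\qquad \psi_i=1-\beta_i^2,\qquad s_i=\beta_i/\sqrt{\psi_i}.$$
Signs of the loadings can be absorbed into the variables. We assume the following.

(C1) All $\beta_i$ lie in a fixed interval $[\beta_-,\beta_+]\subset(0,1)$. The corresponding values $s_\pm=\beta_\pm/(1-\beta_\pm^2)^{1/2}$ satisfy $s_+<2s_-$.

(C2) $\lambda\to0$ and $\lambda p/\log p\to\infty$.

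(C3) Either (i) $\kappa=\infty$ and $p=o(n\lambda^2)$, or (ii) $\kappa\ge2/(1-\beta_+^2)$ is fixed and finite, and $\log p=o(n\lambda^2)$.

For instance, (C1) allows the intervals $[0.45,0.70]$ and $[0.75,0.91]$.

Put $\sigma_{ij}=(\psi_i\psi_j)^{-1/2}$ and $\gamma_{ij}=\min(\alpha,\sigma_{ij})$. Our results involve the value of a linear program,
$$T_a=\min\Big\{\sum_{i,j}\gamma_{ij}A_{ij}:\ A=A^T,\ A_{ij}\ge0,\ As=s\Big\}.\tag{2.2}$$
Let $T_\infty$ be its value when $\gamma_{ij}=\sigma_{ij}$. Both values are of order $p$, and $T_a\le T_\infty$.

The following heuristic explains (2.2). Write $\Psi^{1/2}\Omega\Psi^{1/2}=I-A$. To account for the factor, $A$ must nearly satisfy $As=s$. An entry of size $t$ costs about $t^2/2$ in likelihood, plus its penalty. Per unit of weight, the cost is $\lambda\sigma_{ij}$ if the weight is spread thinly, and $\alpha\lambda$ if it is gathered into entries of size $\alpha\lambda$. This is not a proof, since the quadratic approximation to the log-determinant is not a lower bound.

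**3. Examples.** In both examples $\hat\Sigma=\Sigma_0$ and all correlations equal $\rho$. Then $T_a=p\min\{\alpha,(1-\rho)^{-1}\}$ and $T_\infty=p/(1-\rho)$.

EXAMPLE 3.1 (LLA and the maximizer). Start the LLA at zero. For small $\lambda$ and large $\lambda p$, the optimality conditions give
$$(\Omega^{(1)})^{-1}=(1-\rho+2\lambda)I+(\rho-\lambda)\mathbf 1\mathbf 1^T,$$
$$(\Omega^{(k)})^{-1}=(1-\rho+\lambda)I+(\rho-\lambda)\mathbf 1\mathbf 1^T,\qquad k\ge2.$$
Indeed, these precision matrices have diagonal entries above $a\lambda$ and off-diagonal entries in $(-\lambda,0)$. So the algorithm stops at a complete graph with tiny weights, whose loss is asymptotic to $p\lambda^2/\{2(1-\rho)^2\}$.

If $\rho>\rho_*$, Theorem 4.3 shows that the global maximizer is instead a nearly regular graph of degree $1/(\alpha\lambda)$, with loss asymptotic to $p\alpha\lambda/2$. Neither quantity depends on $\rho$. For $a=3.7$, $\rho=0.6$ and $\lambda=0.02$, these leading terms give degree $23$ and a loss per variable of $0.022$, against $0.00125$ for the LLA. Every relabeling of a maximizer is again a maximizer, so the choice of edges is arbitrary.

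EXAMPLE 3.2 (Small clusters). A natural guess for a sparse maximizer is a union of cliques. Divide the variables into blocks of size $q$ and fit each block exactly. The loss is
$$\frac pq\log\Big(1+\frac{q\rho}{1-\rho}\Big)-\log\Big(1+\frac{p\rho}{1-\rho}\Big).$$
At $q\sim1/(\alpha\lambda)$ this is asymptotic to $p\alpha\lambda\log(1/\lambda)$. Cliques thus lose a logarithmic factor against the best graph of the same degree.

**4. Theoretical properties.** We begin with the deterministic inequality behind all our lower bounds. For $\tau,t\ge0$ let
$$M_\tau(t)=\int_0^t(\tau-v)_+\,dv,$$
which is a minimax concave penalty (MCP) in the sense of Zhang (2010). Write $b^-=\max(-b,0)$. Sums over $i\neq j$ run over ordered pairs.

THEOREM 4.1. *Let $s,m\in\mathbb R^p$ satisfy $0<m_i\le s_i$, and put $\tau_{ij}=s_is_j-m_im_j$. For every positive definite matrix $B=(b_{ij})$,*
$$\operatorname{tr}\{(I+ss^T)B\}-\log\det B-p+\sum_{i\ne j}M_{\tau_{ij}}(b_{ij}^-)\ \ge\ \frac{\sum_i\tau_{ii}}{1+\max_i\tau_{ii}}.$$

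The next three theorems assume (C1)–(C3). The first gives the optimal value and describes the phase below the threshold.

THEOREM 4.2. *Every global maximizer satisfies*
$$\operatorname{loss}(\hat\Omega)+\sum_{i\ne j}P(|\hat\omega_{ij}|)=\lambda T_a+o_P(\lambda p).$$
*If $\beta_+^2<\rho_*$, then $\operatorname{loss}(\hat\Omega)=o_P(\lambda p)$ and $|\mathcal E(\hat\Omega)|=o_P(p/\lambda)$.*

Above the threshold both conclusions fail, and we can describe the network. Write $j\sim i$ when $\{i,j\}\in\mathcal E(\hat\Omega)$.

THEOREM 4.3. *If $\beta_-^2>\rho_*$, every global maximizer has the following properties.*

(1) *The number of edges and the loss satisfy*
$$|\mathcal E(\hat\Omega)|=\{1+o_P(1)\}\frac{T_a}{2\alpha^2\lambda},\qquad \operatorname{loss}(\hat\Omega)=\{1+o_P(1)\}\frac{\lambda T_a}{2}.$$

(2) *For each $\varepsilon>0$, all but $o_P(p/\lambda)$ edges have estimated partial correlation within $\varepsilon\lambda$ of $\alpha\lambda$. The off-diagonal entries that are not edges have absolute sum $o_P(p)$.*

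(3) *The neighborhoods satisfy*
$$\sum_i\Big|\alpha\lambda\sum_{j\sim i}\frac{s_j}{s_i}-1\Big|=o_P(p).$$
*In particular, for equal loadings almost every node has degree $\{1+o_P(1)\}/(\alpha\lambda)$.*

(4) *Fix $L>0$. Uniformly over partitions of the nodes into groups of size at most $L/\lambda$, only $o_P(p/\lambda)$ edges lie within groups. After $o_P(p/\lambda)$ edges are deleted, only $o_P(p/\lambda^2)$ triangles remain.*

Degrees are of order $1/\lambda$, so part (4) excludes clusters whose size is comparable to a neighborhood. It also shows that the clustering coefficient of the pruned graph tends to zero.

THEOREM 4.4. *For each fixed $k\ge1$ and either starting value,*
$$\operatorname{loss}(\Omega^{(k)})=o_P(\lambda p),\qquad |\mathcal E(\Omega^{(k)})|=o_P(p/\lambda),$$
$$Q(\hat\Omega)-Q(\Omega^{(k)})=\lambda(T_\infty-T_a)+o_P(\lambda p).$$
*Moreover,*
$$\operatorname{loss}(\hat\Omega)\ge(1-\beta_+^2)^2\lambda(T_\infty-T_a)-o_P(\lambda p).$$

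Theorem 4.4 also covers loadings on both sides of the threshold. Whenever the LLA falls short of the maximum by order $\lambda p$, the maximizer is the worse estimate. This happens if $\beta_-^2>\rho_*$, since then $T_a\le\alpha(1-\beta_-^2)T_\infty$.

The proofs of Theorems 4.2 and 4.3 use only that $\alpha>1$, that $P$ is concave and nondecreasing, and that
$$M_{\alpha\lambda}(u/\alpha)\le P(u)\le\min(\lambda u,\alpha^2\lambda^2/2).\tag{4.1}$$
They therefore apply to the MCP with concavity parameter $\alpha^2$. For the common value $\alpha^2=3$, the threshold is $0.423$.

Our results are first order, and they do not describe the network exactly at the threshold. They do not cover loadings more dispersed than (C1) allows, or $\lambda$ chosen by cross-validation. They show that one factor does not force small clusters on the SCAD maximizer, but they do not determine the cause of the clusters in the breast cancer data.

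## APPENDIX

Put $B=\Psi^{1/2}\Omega\Psi^{1/2}$, so that $|\omega_{ij}|=\sigma_{ij}|b_{ij}|$. Define
$$D(B)=\operatorname{tr}B-\log\det B-p,\qquad H(B)=D(B)+s^TBs.$$
By (C2),
$$\operatorname{loss}(\Omega)=H(B)-\log(1+|s|^2)=H(B)-o(\lambda p).$$
The letters $c,C$ denote positive constants depending only on $a$, $\beta_\pm$ and, in case (C3)(ii), $\kappa$.

Since $D(R^{1/2}BR^{1/2})\ge0$ for every $R\succ0$,
$$D(B)\ge\log\det R-\operatorname{tr}\{(R-I)B\}.\tag{A.1}$$
Let $U_2$ be the positive semidefinite part of $B-2I$, and let $U_1=B-I-U_2$. The bound $\mu-1-\log\mu\ge c\min\{(\mu-1)^2,|\mu-1|\}$, applied to the eigenvalues of $B$, gives
$$\|U_1\|_F^2+\operatorname{tr}U_2\le CD(B),\qquad \sum_i|b_{ii}-1|\le C\{\sqrt{pD(B)}+D(B)\}.\tag{A.2}$$

LEMMA A.1. *Let $0<m_i\le s_i$ and $\delta\ge\max_i(s_i^2-m_i^2)$. Let $\ell_{ij}=\ell_{ji}\le s_is_j$ for $i\ne j$. There is a matrix $W\succ0$ with*
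$$W_{ii}=1+s_i^2,\qquad \max(\ell_{ij},m_im_j)\le W_{ij}\le s_is_j\quad(i\neq j),$$
*such that*
$$(1+\delta)\log\det W\ge J(m):=\sum_i(s_i^2-m_i^2)-\sum_{i<j}(\ell_{ij}-m_im_j)_+^2.$$

PROOF. We use induction on $p$, the case $p=0$ being empty. Replace $m$ by a maximizer of $J$ over the box $\prod_i[m_i,s_i]$. This only strengthens the assertion. If $m=s$, then $J(m)=0$, and $W=I+ss^T$ works.

Otherwise choose $j$ minimizing $m_j/s_j$, and call this ratio $\vartheta<1$. For $k\ne j$ put $x_k=(\ell_{jk}-m_jm_k)_+$. Since $m_j$ can be increased, $\partial J/\partial m_j\le0$, which reads
$$\sum_{k\ne j}x_km_k\le m_j.\tag{A.3}$$

Let $W'$ be given by the induction hypothesis for the indices other than $j$. Vectors are now restricted to these indices. Put $h=m_jm+x$, and let $v\ge0$ maximize $2h^Tv-v^TW'v$ over nonnegative vectors. Then $r=W'v$ satisfies $r_k\ge h_k$, with equality when $v_k>0$. The maximum equals $v^TW'v=r^TW'^{-1}r$. As $W'\ge I+mm^T$ entrywise,
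$$r^TW'^{-1}r\le2m_j(m^Tv)-(m^Tv)^2+2x^Tv-|v|^2\le m_j^2+|x|^2.\tag{A.4}$$

We claim that $m^Tv\le m_j$. If not, then for every $k$ with $v_k>0$,
$$m_jm_k+x_k=r_k\ge v_k+m_k(m^Tv)\ge v_k+m_km_j.$$
Thus $v\le x$, and (A.3) gives $m^Tv\le m_j$, a contradiction.

Since $s_k\le m_k/\vartheta$, it follows that $s^Tv\le m_j/\vartheta=s_j$. If $v_k=0$, then $r_k\le s_k(s^Tv)\le s_js_k$. If $v_k>0$, then $r_k=h_k\le s_js_k$. So bordering $W'$ with $r$ and the diagonal entry $1+s_j^2$ gives a matrix $W$ obeying all the entrywise bounds.

Finally, $x_k\le s_js_k-m_jm_k\le(\vartheta^{-2}-1)m_jm_k$. By (A.3),
$$|x|^2\le(\vartheta^{-2}-1)m_j^2=s_j^2-m_j^2.$$
Hence $y=s_j^2-m_j^2-|x|^2$ lies in $[0,\delta]$. By (A.4), the Schur complement of $W'$ in $W$ is at least $1+y$. Thus $W\succ0$ and
$$\log\det W\ge\log\det W'+y/(1+\delta).$$
Adding the index $j$ increases $J$ by exactly $y$, which completes the induction. $\square$

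PROOF OF THEOREM 4.1. Put $x_{ij}=\min(b_{ij}^-,\tau_{ij})$. Apply Lemma A.1 with $\ell_{ij}=m_im_j+x_{ij}$ and $\delta=\max_i\tau_{ii}$. Then $0\le s_is_j-W_{ij}\le\tau_{ij}-x_{ij}$ for $i\ne j$. By (A.1),
$$\begin{aligned}H(B)&\ge\log\det W+\sum_{i\ne j}(s_is_j-W_{ij})b_{ij}\\&\ge\frac{\sum_i\tau_{ii}}{1+\delta}-\sum_{i\ne j}\{x_{ij}^2/2+(\tau_{ij}-x_{ij})b_{ij}^-\}.\end{aligned}$$
The expression in braces equals $M_{\tau_{ij}}(b^-_{ij})$. $\square$

We will use Theorem 4.1 in the following form. For fixed $\theta>0$, let
$$M_{\tau,\theta}(t)=\theta M_{\tau/\theta}(t)=\int_0^t(\tau-\theta v)_+\,dv.$$
Given $\phi\in[0,C]^p$, we now write $\tau_{ij}=\lambda s_is_j(\phi_i+\phi_j)$. Take $m_i=s_i(1-\lambda\phi_i/\theta)$, so that $s_is_j-m_im_j\le\tau_{ij}/\theta$. Since $M_\tau$ increases with $\tau$, uniformly in $B$ and $\phi$,
$$\theta H(B)+\sum_{i\ne j}M_{\tau_{ij},\theta}(b_{ij}^-)\ge2\lambda\sum_is_i^2\phi_i-O(\lambda^2p).\tag{A.5}$$

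LEMMA A.2. *For $T=T_a$ or $T=T_\infty$, with the corresponding $\gamma_{ij}$, there is $\phi\in[c,C]^p$ such that $s_is_j(\phi_i+\phi_j)\le\gamma_{ij}$ for all $i,j$, and $2\sum_is_i^2\phi_i=T$.*

PROOF. Take an optimal solution of the dual of (2.2). Its constraints are $\phi_i+\phi_j\le g_{ij}$, where
$$g_{ij}=\min\{\alpha/(s_is_j),\,1/(\beta_i\beta_j)\},$$
with $\alpha=\infty$ for $T_\infty$. In particular $\phi_j\le g_{jj}/2\le C$. Since $\beta_-/\beta_+\ge s_-/s_+$, we have $g_{ij}\ge(s_-/s_+)g_{jj}$. By optimality, each $i$ has a $j$ with $\phi_i+\phi_j=g_{ij}$. Hence $\phi_i\ge(s_-/s_+-1/2)g_{jj}\ge c$ by (C1). $\square$

LEMMA A.3. *The bounds* (4.1) *hold for SCAD. If $0<\tau\le\lambda\sigma$ and $\tau^2\le\theta\alpha^2\lambda^2$, then $P(\sigma t)\ge M_{\tau,\theta}(t)$ for all $t\ge0$.*

PROOF. Only the lower bound in (4.1) on $[\lambda,a\lambda]$ needs checking. There it reduces to $(1-\lambda/u)^2\le(a-1)/(a+1)$, which follows from $(1-1/a)^2\le(a-1)/(a+1)$.

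Put $\Phi(v)=1-(1-v)_+^2$. The function $h\Phi(gt/(2h))$ is nondecreasing in $g$, and also in $h$ because $\Phi(v)/v$ is nonincreasing. It equals $M_{\alpha\lambda}(\sigma t/\alpha)$ at $(g,h)=(\lambda\sigma,\alpha^2\lambda^2/2)$, and $M_{\tau,\theta}(t)$ at $(g,h)=(\tau,\tau^2/(2\theta))$. $\square$

Call a family of penalties $(p_{ij})$ *admissible* in either of two cases:

- All $p_{ij}$ equal $P$.
- $p_{ij}(u)=w_{ij}u$ with $0\le w_{ij}\le\lambda$, and $w_{ij}=\lambda$ for all off-diagonal pairs outside a set $\mathcal N$ of size $o(p/\lambda)$.

In the first case we set $\mathcal N=\varnothing$. For an admissible family put
$$G(B)=H(B)+\sum_{i\ne j}p_{ij}(\sigma_{ij}|b_{ij}|).$$

LEMMA A.4. *For SCAD, $\inf_{\mathcal S}G\le\lambda T_a+o(\lambda p)$. For the other admissible families, $\inf_{\mathcal S}G\le\lambda T_\infty+o(\lambda p)$.*

PROOF. In the second case it suffices to treat $w_{ij}\equiv\lambda$. Let $T$ be the relevant value and $A^*$ a solution of (2.2). Fix an integer $q$ and $\varepsilon\in(0,1/2)$.

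We first smooth $A^*$. Order the loadings and split them into $q$ consecutive groups of nearly equal size. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $s$ to the groups, and put $\bar A=\Pi A^*\Pi$. This matrix is entrywise nonnegative and satisfies $\bar As=s$, so it has operator norm one. Its rank is at most $q$, and its entries are at most $Cq/p$. The mass $A^*_{ij}s_is_j$ has only been moved within products of groups, and $\gamma_{ij}/(s_is_j)$ is Lipschitz in the loadings. Therefore
$$\sum_{i,j}\gamma_{ij}\bar A_{ij}\le T+Cp/q.$$

Next we sample. For SCAD, call a pair $i\ne j$ *strong* if $\sigma_{ij}>\alpha$. For the $L_1$ penalty no pair is strong. Put $\xi=\alpha\lambda$. Independently for strong pairs $i<j$, let $Y_{ij}=Y_{ji}$ equal $\xi$ with probability $(1-\varepsilon)\bar A_{ij}/\xi$, and zero otherwise. These probabilities are below one for large $p$. Set all other entries to $Y_{ij}=(1-\varepsilon)\bar A_{ij}$.

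The variable $(Ys)_i$ has mean $(1-\varepsilon)s_i$ and variance at most $C\lambda$. By Chebyshev's inequality, uniformly in $i$,
$$E[(Ys)_i\,1\{(Ys)_i>s_i\}]=o(1).$$
Obtain $Y'$ by setting to zero the rows and columns with $(Ys)_i>s_i$. Then $r=s-Y's\ge0$, and $E(s^Tr)\le C\varepsilon p$ for large $p$. Let $N=rr^T/(s^Tr)$, with $N=0$ if $r=0$, and put
$$A=Y'+N,\qquad B=I-(1-\lambda^2)A.$$
The matrix $A$ is entrywise nonnegative with $As=s$. So $\lambda^2I\preceq B\preceq2I$, the corresponding $\Omega$ lies in $\mathcal S$, and $s^TBs=O(\lambda^2p)$. Also $N$ has rank at most one and norm at most one, and $\sum_{i,j} N_{ij}\le Cs^Tr$.

It remains to bound $G(B)$. For $-1\le\nu\le1-\lambda^2$, separating the cases $\nu\le\varepsilon$ and $\nu>\varepsilon$ gives
$$-\nu-\log(1-\nu)\le\frac{\nu^2}{2(1-\varepsilon)}+\varepsilon^{-4}\nu^4\log\lambda^{-2}.$$
Counting closed walks of length four gives $E\operatorname{tr}(Y-EY)^4\le C\lambda^2p$. Since $0\le A\le Y+N$ entrywise, the triangle inequalities for the Schatten norms yield
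$$E\operatorname{tr}A^4\le C(q+\lambda^2p),\qquad E\|A\|_F^2\le\xi\sum_{\rm strong}\bar A_{ij}+o(\lambda p).$$
By (C2), $(q+\lambda^2p)\log\lambda^{-2}=o(\lambda p)$. Hence
$$ED(B)\le\frac{\xi}{2(1-\varepsilon)}\sum_{\rm strong}\bar A_{ij}+o(\lambda p).$$
By subadditivity and (4.1), the expected penalty is at most
$$\frac\xi2\sum_{\rm strong}\bar A_{ij}+\lambda\sum_{\rm other}\sigma_{ij}\bar A_{ij}+C\varepsilon\lambda p.$$
Adding these bounds gives $EG(B)\le\lambda T+C(\varepsilon+1/q)\lambda p+o(\lambda p)$. As $\varepsilon$ and $q$ are arbitrary, the lemma follows. $\square$

Standard Gaussian bounds [Vershynin (2018), Chapters 2 and 4] give
$$\|\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I\|=O_P(\sqrt{p/n})$$
under (C3)(i), and
$$\max_{i,j}|(\hat\Sigma-\Sigma_0)_{ij}|=O_P(\sqrt{\log p/n})$$
under (C3)(ii). Thus there is a deterministic $\eta=o(\lambda)$ that bounds the relevant quantity with probability tending to one. From now on we work on this event, and all arguments are deterministic.

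LEMMA A.5. *For an admissible family, the penalized log-likelihood equals*
$$\text{constant}-G(B)+o(1)\{G(B)+\lambda p\},$$
*uniformly over $\mathcal S$. Consequently each of its maximizers satisfies $G(B)\le\inf_{\mathcal S}G+o(\lambda p)$.*

PROOF. Apart from a constant, two terms are missing from $G$. One is the diagonal penalty. Each $p_{ii}$ is $\lambda$-Lipschitz, so by (A.2) this term differs from its value at $B=I$ by at most $C\sqrt\lambda\,\{G(B)+\lambda p\}$.

The other is $\operatorname{tr}\{(\hat\Sigma-\Sigma_0)\Omega\}$. In case (i), its absolute value is at most
$$\eta\operatorname{tr}(\Sigma_0\Omega)\le C\eta\{p+H(B)\}.$$
In case (ii), it is at most $\eta\sum_{i,j}|\omega_{ij}|$. For $u\ge0$ we have $u\le2p_{ij}(u)/\lambda+u^2/\lambda$ at off-diagonal pairs outside $\mathcal N$, and $u\le\lambda+u^2/\lambda$ on $\mathcal N$. Also $B\preceq\kappa I$, so $\sum_{i\ne j}\omega_{ij}^2\le CD(B)$. Hence
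$$\sum_{i,j}|\omega_{ij}|\le C\{p+G(B)/\lambda\}.$$
This proves the expansion. The last assertion follows because $\inf_{\mathcal S}G=O(\lambda p)$. $\square$

LEMMA A.6. *Fix $\theta\in(0,1)$. Suppose that an admissible family satisfies $p_{ij}(\sigma_{ij}t)\ge M_{\lambda\sigma_{ij},\theta}(t)$ at all off-diagonal pairs outside $\mathcal N$. If $G(B)\le\lambda T_\infty+o(\lambda p)$, then $H(B)=o(\lambda p)$ and $|\mathcal E(\Omega)|=o(p/\lambda)$.*

PROOF. Use (A.5) with the vector $\phi$ that Lemma A.2 gives for $T_\infty$. Then $\tau_{ij}\le\lambda\sigma_{ij}$, and the pairs in $\mathcal N$ contribute $o(\lambda p)$ to the sum in (A.5). It follows that
$$G(B)-(1-\theta)H(B)\ge\lambda T_\infty-o(\lambda p),$$
so $H(B)=o(\lambda p)$.

Using (A.5) again, with $1$ in place of $\theta$, gives
$$\sum_{i\neq j,\ (i,j)\notin\mathcal N}\{M_{\lambda\sigma_{ij},\theta}(|b_{ij}|)-M_{\lambda\sigma_{ij}}(|b_{ij}|)\}\le o(\lambda p).$$
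Each summand is a nonnegative, nondecreasing function of $|b_{ij}|$. At $|b_{ij}|=\lambda/\sigma_{ij}$ it equals $(1-\theta)\lambda^2/(2\sigma_{ij}^2)$. Hence there are $o(p/\lambda)$ edges. $\square$

PROOF OF THEOREM 4.2. Take $\phi$ from Lemma A.2 for $T_a$. Then $\tau_{ij}\le\lambda\gamma_{ij}$, so Lemma A.3 and (A.5) with $\theta=1$ give
$$G(B)\ge\lambda T_a-O(\lambda^2p)\qquad\text{for every }B.$$
Lemmas A.4 and A.5 give the matching upper bound at $\hat\Omega$.

If $\beta_+^2<\rho_*$, then all $\sigma_{ij}<\alpha$ and $T_a=T_\infty$. By Lemma A.3, Lemma A.6 applies with $\theta=\{\alpha(1-\beta_+^2)\}^{-2}<1$. $\square$

PROOF OF THEOREM 4.3. Let $B$ correspond to $\hat\Omega$. Put
$$\xi=\alpha\lambda,\qquad\Lambda=\lambda T_a,\qquad t_{ij}=|b_{ij}|,\qquad A_{ij}=\min(b_{ij}^-,\xi),$$
so that $A_{ii}=0$. By assumption $\sigma_{ij}\ge(1+c)\alpha$, so $\gamma_{ij}=\alpha$. Take $\phi$ from Lemma A.2, for which $c\xi\le\tau_{ij}\le\xi$.

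*Step* 1. *Slack in the lower bound.* Since $G(B)=\Lambda+o(\lambda p)$, (A.5) gives
$$\sum_{i\ne j}\{P(\sigma_{ij}t_{ij})-M_{\tau_{ij}}(b^-_{ij})\}\le o(\lambda p).\tag{A.6}$$
By (4.1), $P(\sigma_{ij}t)\ge M_\xi((1+c)t)$. With $\bar t=\min(t,\xi)$, direct integration gives
$$M_\xi(t)\ge\xi\bar t/2,$$
$$M_\xi((1+c)t)-M_\xi(t)\ge c'\xi\bar t(1-\bar t/\xi)^2,$$
$$M_\xi(t)-M_{\tau_{ij}}(t)\ge c'\bar t(\xi-\tau_{ij}),$$
for a constant $c'>0$. The first bound shows that $\sum A_{ij}=O(p)$. Inserting all three in (A.6), and using the Cauchy–Schwarz inequality for the second, we obtain
$$\sum_{i\ne j:\,b_{ij}>0}\min(t_{ij},\xi)+\sum_{i,j}A_{ij}(1-A_{ij}/\xi)+\sum_{i,j}A_{ij}(1-\tau_{ij}/\xi)=o(p).\tag{A.7}$$

Edges have $t_{ij}\ge c\xi$, while nonedges have $t_{ij}\le\xi/\alpha$. So (A.7) shows that the nonedges have total weight $o(p)$, and that
$$\sum_{i\ne j}|A_{ij}-\xi\,1\{j\sim i\}|=o(p).\tag{A.8}$$

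*Step* 2. *Degrees.* Let $z\in[-1,1]^p$ and fix a small $\varepsilon>0$. We may apply (A.5) to $\phi+\varepsilon z$. This changes $\tau_{ij}$ by $\Delta_{ij}=\varepsilon\lambda s_is_j(z_i+z_j)$.

We have $\partial M_\tau(t)/\partial\tau=\min(t,\tau)$. Also, for $u\ge c\xi$,
$$|\min(t,u)-\bar t|\le C\bar t\,|u-\xi|/\xi.$$
Therefore
$$M_{\tau_{ij}+\Delta_{ij}}(b^-_{ij})-M_{\tau_{ij}}(b^-_{ij})\le\Delta_{ij}A_{ij}+C\varepsilon\lambda A_{ij}(1-\tau_{ij}/\xi+\varepsilon).$$
Recall that $H(B)+\sum M_{\tau_{ij}}(b_{ij}^-)\le G(B)=\Lambda+o(\lambda p)$. Thus (A.5) and (A.7) give
$$2\varepsilon\lambda\sum_iz_is_i\{s_i-(As)_i\}\le C\varepsilon^2\lambda p+o(\lambda p).$$
Choose $z_i$ to be the sign of $s_i-(As)_i$. Since $\varepsilon$ is arbitrary,
$$\sum_i|(As)_i-s_i|=o(p).\tag{A.9}$$
With (A.8), this proves part (3). It also shows that any $o(p)$ nodes meet only $o(p/\lambda)$ edges.

By (A.9),
$$\sum_{i,j}\tau_{ij}A_{ij}=2\lambda\sum_i\phi_is_i(As)_i=\Lambda+o(\lambda p).$$
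Then (A.7) gives
$$\xi\sum_{i,j} A_{ij}=\Lambda+o(\lambda p),\qquad\operatorname{tr}A^2=\Lambda+o(\lambda p).\tag{A.10}$$
Together with (A.8), this gives the edge count in part (1). The off-diagonal penalty is at least $\xi\sum A_{ij}/2$, so
$$D(B)\le H(B)\le\Lambda/2+o(\lambda p).\tag{A.11}$$

*Step* 3. *Closed walks.* Fix $\varepsilon\in(0,1/4)$, and let
$$S=\{i:(As)_i\le(1+\varepsilon)s_i,\ (U_2)_{ii}\le\lambda/\varepsilon\}.$$
Let $A_S$ be $A$ with the rows and columns outside $S$ set to zero. By (A.2) and (A.9), both $|S^c|$ and $\sum_{i,j}(A-A_S)_{ij}$ are at most $C\varepsilon p+o(p)$. By (A.10),
$$\operatorname{tr}A_S^2\ge\Lambda-C\varepsilon\lambda p-o(\lambda p).\tag{A.12}$$

Put $\zeta=1-2\varepsilon$. The spectral radius of $A_S$ is at most $1+\varepsilon$, so
$$R=(I-\zeta A_S)^{-1}=\sum_{k\ge0}\zeta^kA_S^k$$
is positive definite. Since $(A_S^k)_{ij}\le C\xi(1+\varepsilon)^{k-1}$ for $k\geq1$, the entries of $R-I$ lie in $[0,C\lambda/\varepsilon]$. They vanish outside $S\times S$.

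Write $B=I-A_S+Z$ and apply (A.1). Because $\operatorname{tr}A_S=0$ and $\operatorname{tr}A_S^k\ge0$,
$$\begin{aligned}\log\det R-\operatorname{tr}\{(R-I)(I-A_S)\}&=\sum_{k\ge2}\Big(\frac{\zeta^k}k+\zeta^{k-1}-\zeta^k\Big)\operatorname{tr}A_S^k\\&\ge\sum_{k\ge2}\frac{\zeta^k}k\operatorname{tr}A_S^k.\end{aligned}$$

On $S\times S$, the diagonal entries of $Z$ are $b_{ii}-1$. Their absolute sum is $o(p)$ by (A.2). An off-diagonal entry of $Z$ equals $b_{ij}$ if $b_{ij}>0$, and $-(b^-_{ij}-\xi)_+$ otherwise.

The positive off-diagonal entries on $S\times S$ also have sum $o(p)$. For those at most $\xi$, this is (A.7). By (A.7) there are $K=o(p/\lambda)$ larger ones. As $U_2\succeq0$, each is at most $|(U_1)_{ij}|+\lambda/\varepsilon$. Their sum is therefore at most
$$\sqrt K\,\|U_1\|_F+K\lambda/\varepsilon=o(p).$$

Since $R-I\ge\zeta A_S$ entrywise, (A.1) now gives
$$D(B)\ge\sum_{k\ge2}\frac{\zeta^k}k\operatorname{tr}A_S^k+\zeta\xi\sum_{i,j\in S}(b_{ij}^--\xi)_+-o(\lambda p).$$
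Compare this with (A.11) and (A.12), and let $\varepsilon$ tend to zero sufficiently slowly. We obtain $H(B)=\Lambda/2+o(\lambda p)$, which completes part (1). We also obtain sets $S$ with $|S^c|=o(p)$ and
$$\operatorname{tr}A_S^3+\operatorname{tr}A_S^4=o(\lambda p),\qquad\sum_{i,j\in S}(b_{ij}^--\xi)_+=o(p).\tag{A.13}$$
For these sets, (A.8) holds with $A_S$ in place of $A$.

*Step* 4. *Weights and clusters.* By (A.8) and (A.13), all but $o(p/\lambda)$ edges have $b_{ij}=-\{1+o(1)\}\xi$. By (A.2), $b_{ii}=1+o(1)$ outside a set of $o(p)$ nodes, and that set meets $o(p/\lambda)$ edges. The partial correlation is $-b_{ij}/\sqrt{b_{ii}b_{jj}}$, so part (2) follows.

Delete the $o(p/\lambda)$ edges with $(A_S)_{ij}<\xi/2$. At most $(2/\xi)^3\operatorname{tr}A_S^3=o(p/\lambda^2)$ triangles remain.

Finally, consider a partition into groups $V_g$ of size at most $L/\lambda$. The vectors $v_g=\mathbf 1_{V_g}/\sqrt{|V_g|}$ are orthonormal, so Jensen's inequality gives $\sum_g(v_g^TA_Sv_g)^4\le\operatorname{tr}A_S^4$. By Hölder's inequality,
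$$\begin{aligned}\sum_g\mathbf 1_{V_g}^TA_S\mathbf 1_{V_g}&\le\Big(\sum_g|V_g|^{4/3}\Big)^{3/4}(\operatorname{tr}A_S^4)^{1/4}\\&\le p^{3/4}(L/\lambda)^{1/4}\{o(\lambda p)\}^{1/4}=o(p).\end{aligned}$$
By (A.8), only $o(p/\lambda)$ edges lie within groups. This proves part (4). $\square$

PROOF OF THEOREM 4.4. The starting value has no edges. For $\hat\Sigma^{-1}$, this holds because $\|\hat\Sigma^{-1}-\Omega_0\|\le C\eta$ and the off-diagonal entries of $\Omega_0$ are $O(1/p)$.

Suppose that $|\mathcal E(\Omega^{(k-1)})|=o(p/\lambda)$. The penalties at step $k$ then form an admissible family, whose function $G$ we denote by $G_k$. Lemmas A.4 and A.5 give
$$G_k(B^{(k)})\le\lambda T_\infty+o(\lambda p).$$
Lemma A.6, with $\theta=1/2$, now proves the first two assertions by induction.

Let $G$ refer to SCAD. Outside $\mathcal N$ the SCAD penalty is at most the penalty used at step $k$, and on $\mathcal N$ it totals $o(\lambda p)$. Hence $G(B^{(k)})\le\lambda T_\infty+o(\lambda p)$. Conversely, at every nonedge of $\Omega^{(k)}$, with $t=|b^{(k)}_{ij}|$,
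$$P(\sigma_{ij}t)=\lambda\sigma_{ij}t\ge M_{\lambda\sigma_{ij}}(t).$$
There are only $o(p/\lambda)$ edges, so (A.5) gives $G(B^{(k)})\ge\lambda T_\infty-o(\lambda p)$. The formula for $Q(\hat\Omega)-Q(\Omega^{(k)})$ follows from Lemma A.5 and Theorem 4.2.

For the last assertion, take $\theta=(1-\beta_+^2)^{-2}$ and the vector $\phi$ for $T_\infty$. Lemma A.3 and (A.5) give
$$G(B)+(\theta-1)H(B)\ge\lambda T_\infty-o(\lambda p).$$
At $\hat\Omega$ we have $G(B)=\lambda T_a+o(\lambda p)$. Therefore $\theta H(B)\ge\lambda(T_\infty-T_a)-o(\lambda p)$. $\square$
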